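\documentclass[journal]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{definition}{Definition}
\newtheorem{problem}{Problem}
\newtheorem{remark}{Remark}
\newcommand{\KL}[2]{\mathbb{D}(#1\|#2)}
\allowdisplaybreaks

\title{\LARGE\bf The Price of Stopping at the First Agreement\\ in Hypothesis Testing by Two Observers}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We consider two observers who collect possibly dependent observations, announce binary decisions about a binary hypothesis, and stop the first time their announcements coincide. For finite alphabets and strictly positive distributions, we find the least expected number of samples under each hypothesis, to first order as the error probabilities decay at fixed exponential rates. The minimum is over all decision rules and any finite number of announcements per sample. The joint distributions may be known exactly, or only up to convex classes with known marginals. The answer is the value of a bottleneck path problem on pairs of marginal distributions. We also prove the following. (i) With known distributions, the rate of Wald's centralized test is attained only when the likelihood ratio depends on one observer's data alone. (ii) If the observers cannot rule out conditional independence, then under the hypothesis that a single observer can confirm fastest, the second observer gives no first order gain. In that case, with two informative observers and equal error levels $\alpha$, a race between two stand-alone sequential tests is optimal to within $O(\log\log(1/\alpha))$ samples. (iii) If the hypotheses differ only in the dependence between the observations, the error probabilities cannot both be small, however long the test runs.
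\end{abstract}

\section{Introduction}
\subsection{Motivation}
Two observers who hold separate data on a yes-or-no question can proceed as follows: each states an opinion, and both keep collecting data until the opinions coincide. Each exchange takes one bit, no fusion center is needed, and both observers know when the procedure has ended.

Raghavan and Baras \cite{RB} build their decentralized algorithms on this stopping rule. They ask how performance depends on the information exchanged in two phases: a learning phase, in which the observers construct their models, and a testing phase. For conditionally independent observations and a fixed number of samples, they show that agreement on the wrong hypothesis can have an exponent at least as large as that of the centralized error. That comparison does not charge for disagreement, so it does not say how many samples the sequential procedure needs. In their simulations the consensus algorithms are slower than the centralized sequential probability ratio test (SPRT).

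Such a gap could come from the choice of thresholds, from incomplete knowledge of the joint distribution, or from the stopping rule itself. We separate these causes by optimizing over all decision rules. The stopping rule turns out to have an exact price, which knowledge of the model does not remove.

\subsection{Literature Survey}
In \cite{TS,Tsi}, decentralized detection with a fixed number of observations is studied. In \cite{TH}, two observers solve sequential problems coupled through their costs, without communicating. In \cite{NT}, each observer also sees whether the other has stopped and what it decided, and two-threshold rules are shown to lose their guarantee of optimality. In \cite{RNJ}, two agents compete, and the first to reach a confidence threshold ends the process. In \cite{Mei,FM}, conditionally independent sensors send one-bit messages to a fusion center, and tests are constructed that match the SPRT \cite{WW} to first order. There a sensor can report without ending the test, which is the freedom our observers lack.

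In \cite{Han,HK,SP}, dependent observations are tested with messages of zero rate. The optimal exponents are minima of a divergence over joint distributions with prescribed marginals, and are attained by rules based on local types. A sequential version is treated in \cite{ST}. The Stein exponent of this theory corresponds to the shortest path in our formula.

In \cite{MT}, Bayesian agents with one signal each vote until they are unanimous. In \cite{HMST,Bra}, agents receive signals indefinitely and observe each other's actions, and the decay of the error probability of the action at time $n$ is bounded. There is no stopping in those two models. The bound of \cite{Bra} holds for all strategies, and its proof considers the signals on which an agent first departs from a fixed history. We use that device as well.

We know of no earlier determination of the optimal sample size for the stopping rule of \cite{RB}.

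\subsection{Problem Description}
We keep the architecture of \cite{RB} and free everything else. The announcements need not be sincere opinions. They may be randomized, may encode data, and may be repeated many times between samples. We ask for the least expected sample size at given error probabilities, as a function of what the learning phase has revealed.

\section{Problem Formulation and Contributions}
\subsection{Problem Set Up}\label{sec:setup}
\begin{enumerate}
\item The state of nature is $H\in\{0,1\}$. In period $n$, Observer 1 sees $Y_n\in S_1$ and Observer 2 sees $Z_n\in S_2$, where $S_1,S_2$ are finite. Given $H=\theta$, the pairs are i.i.d.\ with a strictly positive distribution $f_\theta$, whose marginals are $f_\theta^1,f_\theta^2$. We write $\mathbb P_\theta$ and $\mathbb E_\theta$ for this law.
\item The outcome of the learning phase is a pair of convex sets $\mathcal M_0,\mathcal M_1$ of strictly positive distributions. We assume that $f_\theta\in\mathcal M_\theta$ and that all members of $\mathcal M_\theta$ have marginals $f^1_\theta,f^2_\theta$. Full exchange of training data gives $\mathcal M_\theta=\{f_\theta\}$. If only the marginals are learned, $\mathcal M_\theta$ consists of all their strictly positive couplings.
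\item Each period contains a finite number of rounds, at least one, fixed in advance. In each round the observers simultaneously announce one bit each. An announcement is any function of the observer's own observations so far, the earlier announcements, and a random seed. The seed is independent of the observations and may have shared and private parts.
\item The test stops in the first round in which the two bits are equal. Their value is the decision $d$, and $\tau$ is the period of that round. We call this a \emph{consensus test}.
\item Constants $c_0,c_1>0$ are fixed. A test is \emph{$h$-admissible} if, for $\theta=0,1$ and every $G\in\mathcal M_\theta$, under i.i.d.\ sampling from $G$ it stops almost surely and has $d\ne\theta$ with probability at most $e^{-c_\theta h}$.
\end{enumerate}
Algorithm-2 and Algorithm-3 of \cite{RB} are consensus tests with one and two rounds per period. Their Algorithm-4 also exchanges real numbers and is not covered.

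Logarithms are natural, $\KL{\cdot}{\cdot}$ is the Kullback--Leibler divergence, and $D^i_\theta=\KL{f^i_\theta}{f^i_{1-\theta}}$.

\subsection{Problem}
\begin{problem}
Let $T_\theta(h)$ be the infimum of $\mathbb E_\theta\tau$ over all $h$-admissible consensus tests. Find the rate $\lim_{h\to\infty}h/T_\theta(h)$ and tests that attain it.
\end{problem}
For comparison, the centralized SPRT has rate $\KL{f_\theta}{f_{1-\theta}}/c_{1-\theta}$ under $H=\theta$. The SPRT of Observer $i$ alone has rate $D_\theta^i/c_{1-\theta}$.

\subsection{Contributions: Algorithms}
Section \ref{sec:alg} presents two tests with one round per period. In Algorithm-A the observers disagree by arrangement, except at two scheduled times in each cycle. It attains the optimal rate under both hypotheses at once, whenever at least one observer is informative. Thus further rounds, and the use of the other observer's announcements, cannot improve the optimal rate. Algorithm-B is a race between two local SPRTs and needs no exchange in the learning phase.

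\subsection{Contributions: Analysis and Key Ideas}
The main result is Theorem \ref{thm:main}, which gives the optimal rate in the setting of subsection \ref{sec:setup}. Theorem \ref{thm:wald} shows that, for known distributions, this rate is strictly below Wald's unless one observer is redundant. Corollary \ref{cor:ind} gives a closed form under conditional independence, and Theorem \ref{thm:race} gives conditions under which Algorithm-B is optimal to within $O(\log h)$ samples. The lower bounds rest on two observations.
\begin{itemize}
\item Fix a script of disagreements, and freeze each observer's announcement when it first leaves the script. If the frozen announcements agree, the real test has already stopped with that decision. An interactive test therefore contains many non-interactive tests whose errors are no larger.
\item In a reliable non-interactive test, what one observer says on data typical of some distribution constrains what the other can say. These constraints pass back and forth along a path of distributions. A path that leads to a contradiction shows that the test cannot stop yet. If there is no such path, the same propagation constructs a test.
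\end{itemize}

\section{Algorithms}\label{sec:alg}
\subsection{Chains and Their Cost}
For distributions $p$ on $S_1$ and $q$ on $S_2$, let $\Pi(p,q)$ be the set of their couplings, and put
\[
W_\theta(p,q)=\frac1{c_\theta}\inf_{Q\in\Pi(p,q),\;G\in\mathcal M_\theta}\KL{Q}{G}.
\]
Since the divergence is jointly convex and $\mathcal M_\theta$ is convex, $W_\theta$ is convex. Since $f_\theta$ is strictly positive, $W_0$ and $W_1$ are bounded by a constant $\overline W$. By data processing,
\begin{equation}\label{eq:dp}
c_\theta W_\theta(p,q)\ge\max\{\KL{p}{f^1_\theta},\KL{q}{f^2_\theta}\}.
\end{equation}

\begin{definition}
A \emph{$\theta$-chain} is a sequence $(p_0,q_0),\dots,(p_m,q_m)$, $m\ge0$, with $p_0=f^1_\theta$ and $q_m=f^2_\theta$. Its \emph{cost} is the largest of the numbers
\begin{align*}
&W_{1-\theta}(p_k,q_k), &&0\le k\le m,\\
&W_{\theta}(p_k,q_{k-1}), &&1\le k\le m.
\end{align*}
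The infimum of the cost over all $\theta$-chains is denoted by $\Gamma_\theta$.
\end{definition}
A chain is a path $p_0,q_0,p_1,q_1,\dots,q_m$ from one marginal of $f_\theta$ to the other, whose steps are priced alternately under the two hypotheses. Applying \eqref{eq:dp} to its first and last steps gives
\begin{equation}\label{eq:single}
\Gamma_\theta\ge\max\{D^1_\theta,D^2_\theta\}/c_{1-\theta}.
\end{equation}
So $\Gamma_0,\Gamma_1>0$ as soon as one observer is \emph{informative}, meaning that $f_0^i\ne f_1^i$.

\subsection{Algorithm-A: Two Scheduled Looks}
\subsubsection{Learning Phase}
For $\theta=0,1$ choose $0<\gamma_\theta<\gamma'_\theta<\Gamma_\theta$. Choose $\eta\in(0,1)$ with $\gamma'_\theta+2\eta\overline W<\Gamma_\theta$ for both $\theta$. The sets
\[
U_\theta=\{p:(1-\eta)p\le f^1_\theta\},\quad V_\theta=\{q:(1-\eta)q\le f^2_\theta\}
\]
are neighborhoods of $f^1_\theta$ and $f^2_\theta$. Let $\mathcal A_\theta$ be the smallest set that contains $U_\theta$ and is closed under the rule
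\begin{multline}\label{eq:closure}
p\in\mathcal A_\theta,\quad W_{1-\theta}(p,q)\le\gamma'_\theta,\quad W_\theta(p',q)\le\gamma'_\theta\\
\Longrightarrow\quad p'\in\mathcal A_\theta .
\end{multline}
Let $\mathcal B_\theta=\{q: W_{1-\theta}(p,q)>\gamma'_\theta\text{ for all }p\in\mathcal A_\theta\}$.

\subsubsection{Testing Phase}
Let $n_\theta=\lceil h/\gamma_\theta\rceil$, increasing $n_1$ by one if $n_0=n_1$. Time is divided into cycles of length $n^*=\max(n_0,n_1)$. Each cycle uses only its own observations.
\begin{enumerate}
\item In period $n_\theta$ of a cycle, Observer 1 announces $\theta$ if the type (empirical distribution) of its observations lies in $\mathcal A_\theta$, and $1-\theta$ otherwise. Observer 2 does the same with $\mathcal B_\theta$.
\item In every other period they announce $(1,0)$.
\end{enumerate}

\subsection{Algorithm-B: A Race}
Here $c_0=c_1=1$ and both observers are informative.
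\subsubsection{Learning Phase}
Observer $i$ learns only $f^i_0$ and $f^i_1$.
\subsubsection{Testing Phase}
Each observer runs the SPRT on its own observations, with log-likelihood thresholds $\pm(h+\log2)$. The script is $(1,0)$ in odd periods and $(0,1)$ in even periods.
\begin{enumerate}
\item An observer follows the script until its SPRT ends. From then on it announces the result.
\item If both first leave the script in the same period, then in the next period both announce the result of Observer 1.
\end{enumerate}

\section{Analysis of the Algorithms}
\subsection{Reduction of a Consensus Test to Two Local Tests}
Fix a deterministic consensus test and a horizon $n$. Call $(A,B)$, with $A\subseteq S_1^n$ and $B\subseteq S_2^n$, a \emph{valid pair} if the test stops by period $n$ with decision $0$ everywhere on $A\times B$, and stops by period $n$ with decision $1$ everywhere on $A^c\times B^c$.

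\begin{lemma}\label{lem:script}
For $i\in\{1,2\}$ and $j\in\{0,1\}$, let $\mathcal S^i_j$ be a nonempty family of subsets of $S_i^n$ that is closed under taking subsets. Suppose that every valid pair satisfies
\begin{equation}\label{eq:alt}
(A\in\mathcal S^1_0,\ B^c\in\mathcal S^2_1)\quad\text{or}\quad(A^c\in\mathcal S^1_1,\ B\in\mathcal S^2_0).
\end{equation}
Then each Observer $i$ has a stopping time $\nu_i$ and a decision $e_i$ at that time, both based on its own observations alone, such that
\begin{enumerate}
\item $\{\nu_i\le n,\ e_i=j\}\in\mathcal S^i_j$ for all $i,j$;
\item $\min(\nu_1,\nu_2)\le\tau$ whenever $\tau\le n$.
\end{enumerate}
\end{lemma}
\begin{proof}
Number the rounds of periods $1,\dots,n$ consecutively. We construct a script $s_t=(s_t^1,s_t^2)\in\{(1,0),(0,1)\}$ by recursion on the round $t$.

Given $s_1,\dots,s_{t-1}$, let $a^i_t$ be the bit that Observer $i$'s rule gives in round $t$ when the earlier announcements are $s_1,\dots,s_{t-1}$. (If the rule is undefined on that history, define it arbitrarily.) This bit depends only on Observer $i$'s observations up to that round. Observer $i$ \emph{departs} in the first round $u$ with $a^i_u\ne s^i_u$, and $a^i_u$ is the \emph{value} of its departure. Until someone departs, the real test follows the script and does not stop. Let $\ell^i_t$ be the value of the departure if Observer $i$ departed before round $t$, and let $\ell^i_t=a^i_t$ otherwise.

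We claim that if $\ell^1_t=\ell^2_t=j$, then the real test stops by round $t$ with decision $j$. If nobody departed before $t$, both real announcements in round $t$ equal $j$. Otherwise, let $u<t$ be the first round with a departure, say by Observer $i$, and let $i'$ be the other observer. The real announcements in round $u$ are $a_u^1,a_u^2$. We have $a^i_u=j$, so $s^i_u=1-j$ and $s^{i'}_u=j$. If $a_u^{i'}$ were $1-j$, Observer $i'$ would depart in round $u$ with that value, contrary to $\ell^{i'}_t=j$. So both announce $j$ in round $u$, which proves the claim.

Hence $A_t=\{\ell^1_t=0\}$ and $B_t=\{\ell^2_t=0\}$ form a valid pair. Put $s_t=(1,0)$ if this pair satisfies the first alternative in \eqref{eq:alt}, and $s_t=(0,1)$ otherwise. In either case,
\begin{equation}\label{eq:inv}
s^i_t=1-j\quad\Longrightarrow\quad\{\ell^i_t=j\}\in\mathcal S^i_j .
\end{equation}

Let $\nu_i$ be the period of Observer $i$'s departure ($\infty$ if there is none), and let $e_i$ be its value. The second assertion follows. A departure with value $j$ can occur only in a round with $s^i_t=1-j$. If there is no such round, $\{\nu_i\le n,e_i=j\}$ is empty. Otherwise it is contained in $\{\ell^i_t=j\}$ for the last such round $t$, and \eqref{eq:inv} gives the first assertion.
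\end{proof}

We also need a lower bound on the probability of a rectangle. It is a form of the estimate behind the zero rate converse of \cite{SP}, and its last sentence is a case of reverse hypercontractivity \cite{MOS}. A proof by Marton's coupling method \cite{Mar} is given in the Appendix.

\begin{lemma}\label{lem:rect}
Let $G$ be strictly positive, $Q\in\Pi(p,q)$ and $\epsilon>0$. There is $C<\infty$ such that for all $n$, $A\subseteq S_1^n$ and $B\subseteq S_2^n$,
\[
G^n(A\times B)\ge e^{-n(\KL{Q}{G}+\epsilon)}\big(p^n(A)\,q^n(B)\big)^C .
\]
If $Q=G$, the same holds with $\epsilon=0$.
\end{lemma}

\subsection{Algorithm-A: The Optimal Rate}
\begin{theorem}\label{thm:main}
Assume the set up of subsection \ref{sec:setup}.

(a) If at least one observer is informative, then
\[
\lim_{h\to\infty}\frac{h}{T_\theta(h)}=\Gamma_\theta,\qquad\theta=0,1.
\]
For large $h$, Algorithm-A is $h$-admissible and has $\mathbb E_\theta\tau\le(1+o(1))h/\gamma_\theta$ for both $\theta$. Conversely, for each $t\in(0,1/\Gamma_\theta)$, $\mathbb P_\theta(\tau\le th)\to0$ uniformly over $h$-admissible consensus tests.

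(b) If neither observer is informative, there is $\epsilon_0>0$, depending only on $f_0,f_1$, such that every consensus test that stops almost surely satisfies $\mathbb P_0(d=1)+\mathbb P_1(d=0)\ge\epsilon_0$.
\end{theorem}

\begin{proof}
\emph{Achievability.} We first show that $V_\theta\subseteq\mathcal B_\theta$. If $p\in U_\theta$, then $f^1_\theta=(1-\eta)p+\eta p''$ for some distribution $p''$. Convexity gives
\[
W_{1-\theta}(f^1_\theta,q)\le W_{1-\theta}(p,q)+\eta\overline W
\]
for every $q$. The same holds for $V_\theta$ in the second argument.

Suppose some $q\in V_\theta$ is not in $\mathcal B_\theta$. Unwinding \eqref{eq:closure} gives a sequence $(p_0,q_0),\dots,(p_m,q_m)$ with $p_0\in U_\theta$, $q_m=q$, and all steps priced at most $\gamma'_\theta$. Replace $p_0$ by $f^1_\theta$ and $q_m$ by $f^2_\theta$. These two terms occur only in steps priced by $W_{1-\theta}$. We obtain a $\theta$-chain of cost at most $\gamma'_\theta+2\eta\overline W<\Gamma_\theta$, a contradiction.

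By the definition of $\mathcal B_\theta$, $W_{1-\theta}>\gamma'_\theta$ on $\mathcal A_\theta\times\mathcal B_\theta$. By \eqref{eq:closure}, $W_\theta>\gamma'_\theta$ on $\mathcal A_\theta^c\times\mathcal B_\theta^c$. So a wrong agreement in period $n_\theta$ under $H=j$ requires local types with $W_j>\gamma'_\theta$. Under $G\in\mathcal M_j$, a joint type $Q$ has probability at most $e^{-n_\theta\KL{Q}{G}}$ \cite{CT}. The probability of that wrong agreement is therefore at most
\[
(n_\theta+1)^{|S_1||S_2|}e^{-n_\theta c_j\gamma'_\theta}\le\tfrac14e^{-c_jh}
\]
for large $h$. Each cycle thus errs with probability at most $\frac12e^{-c_jh}$.

Under $G\in\mathcal M_j$, the local types in period $n_j$ lie in $U_j\times V_j$ except with probability at most $\epsilon_h$, where $\epsilon_h\to0$ depends only on the marginals. When they do, the cycle has stopped by that period. The expected number of cycles is at most $1/(1-\epsilon_h)\le2$. Hence the test is $h$-admissible, and
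\[
\mathbb E_j\tau\le\frac{n_j+\epsilon_hn^*}{1-\epsilon_h}=(1+o(1))\frac h{\gamma_j}.
\]

\emph{Converse.} By symmetry take $\theta=0$. Fix $t<1/\Gamma_0$ and $\delta\in(0,\frac12)$, and put $n=\lfloor th\rfloor$. Choose a $0$-chain of cost less than $1/t$. Call the pairs $(p_k,q_k)$ \emph{links of kind $1$}. Call the pairs $(p_k,q_{k-1})$, together with the extra pair $(f^1_0,f^2_0)$, \emph{links of kind $0$}.

Each link $(p,q)$ of kind $j$ has $W_j(p,q)<1/t$. So there are $Q\in\Pi(p,q)$ and $G\in\mathcal M_j$ with $t\,\KL QG<c_j$. By Lemma \ref{lem:rect}, there is $\zeta>0$ such that for all large $h$ and each of the $2m+2$ links,
\begin{equation}\label{eq:big}
p^n(A),\,q^n(B)\ge\delta\ \Longrightarrow\ G^n(A\times B)>e^{-(c_j-\zeta)h}.
\end{equation}

Take an $h$-admissible test. By Markov's inequality, outside a set of seeds of probability at most $(2m+2)e^{-\zeta h}$, the conditional error probability under each of these $G$ is at most $e^{-(c_j-\zeta)h}$. Fix such a seed and a valid pair $(A,B)$ of the resulting deterministic test. The rectangle $A\times B$ is an error under $\mathcal M_1$, and $A^c\times B^c$ is an error under $\mathcal M_0$. So \eqref{eq:big} gives
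\begin{align}
\text{kind }1:&\quad\min\{p^n(A),\,q^n(B)\}<\delta,\label{eq:k1}\\
\text{kind }0:&\quad\min\{p^n(A^c),\,q^n(B^c)\}<\delta.\label{eq:k0}
\end{align}

Write $\mathbb P_0(A)$ and $\mathbb P_0(B)$ for the marginal probabilities under $f_0$. If $\mathbb P_0(A)<\delta$, then \eqref{eq:k0} for the extra link gives $\mathbb P_0(B^c)<\delta$.

If instead $\mathbb P_0(A)=p_0^n(A)\ge\delta$, we apply \eqref{eq:k1} and \eqref{eq:k0} alternately:
\[
p_k^n(A)\ge\delta\ \Rightarrow\ q_k^n(B)<\delta\ \Rightarrow\ p_{k+1}^n(A)>1-\delta .
\]
At the end of the chain this gives $\mathbb P_0(B)=q_m^n(B)<\delta$. The extra link then gives $\mathbb P_0(A^c)<\delta$.

Thus \eqref{eq:alt} holds when every $\mathcal S^i_j$ is the family of sets of $\mathbb P_0$-probability less than $\delta$. By Lemma \ref{lem:script}, the conditional probability of $\{\tau\le n\}$ given the seed is less than $4\delta$. Therefore
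\[
\mathbb P_0(\tau\le n)\le4\delta+(2m+2)e^{-\zeta h}.
\]
Since $\delta$ is arbitrary, the converse follows. Letting $t\uparrow1/\Gamma_\theta$ and $\gamma_\theta\uparrow\Gamma_\theta$ proves (a).

\emph{Part (b).} Fix a seed for which the test stops almost surely under $f_0$, and $n$ with $\mathbb P_0(\tau\le n)>\frac12$ for this seed. Take the families above with $\delta=\frac18$. By Lemma \ref{lem:script}, some valid pair violates \eqref{eq:alt}. Then either $A$ and $B$ both have marginal probability at least $\delta$, or $A^c$ and $B^c$ both do. The marginals are the same under the two hypotheses. Lemma \ref{lem:rect} with $Q=G=f_1$ or $Q=G=f_0$ shows that one error probability is at least $\delta^{2C}$, where $C$ does not depend on $n$ or on the seed. Averaging over the seed proves (b).
\end{proof}

\begin{remark}
For known distributions, $W_0$ and $W_1$ are uniformly continuous. Restricting $p_k,q_k$ to fine grids then changes $\Gamma_\theta$ by an arbitrarily small amount, and leaves a bottleneck path problem on a finite graph. The chain with $m=0$ gives the zero rate exponent of \cite{Han,SP}, divided by $c_{1-\theta}$. The longer chains express the additional cost of the stopping rule.
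\end{remark}

\subsection{Comparison with the Centralized Test}
\begin{theorem}\label{thm:wald}
Let $\mathcal M_\theta=\{f_\theta\}$ and $f_0\ne f_1$. Then $\Gamma_\theta\le\KL{f_\theta}{f_{1-\theta}}/c_{1-\theta}$, with equality if and only if $f_0(y,z)/f_1(y,z)$ is a function of $y$ alone or of $z$ alone.
\end{theorem}
\begin{proof}
Take $\theta=0$. The chain with $m=0$ gives the inequality. If the ratio depends on Observer $i$'s observation only, then $\KL{f_0}{f_1}=D^i_0$, and \eqref{eq:single} gives equality.

Otherwise, put $g=\log(f_0/f_1)$. Since $g$ is not a function of $y$ alone, there is a signed measure $w$ on $S_1\times S_2$ with zero first marginal and $\sum wg<0$. Likewise there is $w'$ with zero second marginal and $\sum w'g<0$. For small $\epsilon>0$,
\[
\KL{f_0+\epsilon w}{f_1}=\KL{f_0}{f_1}+\epsilon\sum wg+O(\epsilon^2),
\]
and similarly for $w'$. Also $\KL{f_0+\epsilon w+\epsilon w'}{f_0}=O(\epsilon^2)$.

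The distributions $f_0+\epsilon w$, $f_0+\epsilon w+\epsilon w'$ and $f_0+\epsilon w'$ have marginals of the form $(f^1_0,q)$, $(p,q)$ and $(p,f_0^2)$, respectively. So $(f_0^1,q),(p,f_0^2)$ is a $0$-chain of cost less than $\KL{f_0}{f_1}/c_1$.
\end{proof}

\begin{remark}\label{rem:twice}
The loss is caused by the stopping rule. Suppose that stopping requires agreement on the same value in two consecutive rounds. The observers can then announce $(1,0)$ in every second round and use the other rounds to exchange their observations. With a bounded number of rounds per period, both run the centralized SPRT exactly and announce its result twice.
\end{remark}

\subsection{Comparison with a Single Observer}
Define
\begin{align*}
\underline\Gamma^1_\theta&=\inf_q\max\{W_{1-\theta}(f^1_\theta,q),\ \KL{q}{f^2_\theta}/c_\theta\},\\
\overline\Gamma^1_\theta&=\inf_q\max\{W_{1-\theta}(f^1_\theta,q),\ W_\theta(f^1_\theta,q)\}.
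\end{align*}
Define $\underline\Gamma^2_\theta$ and $\overline\Gamma^2_\theta$ by exchanging the observers.

\begin{lemma}\label{lem:sandwich}
$\max_i\underline\Gamma^i_\theta\le\Gamma_\theta\le\max_i\overline\Gamma^i_\theta$.
\end{lemma}
\begin{proof}
Given a chain, take $q=q_0$. If $m=0$, then $\KL{q}{f^2_\theta}=0$. If $m\ge1$, then $\KL{q}{f^2_\theta}/c_\theta\le W_\theta(p_1,q_0)$ by \eqref{eq:dp}. So the cost is at least $\underline\Gamma^1_\theta$. The other end of the chain gives $\underline\Gamma^2_\theta$.

For the upper bound, let $\gamma>\max_i\overline\Gamma^i_\theta$ and $J=\max(W_0,W_1)$. There are $q^*,p^*$ with $J(f^1_\theta,q^*)<\gamma$ and $J(p^*,f^2_\theta)<\gamma$. Since $J$ is convex and bounded, we may take them strictly positive. Then $J<\gamma$ on the segment joining these two points. The segment lies in the relative interior of the domain, where $J$ is continuous, so $J<\gamma$ on a neighborhood of it. Let $(p_k,q_k)$, $0\le k\le m$, be equally spaced points from the first endpoint to the second. For large $m$, all $(p_k,q_{k-1})$ lie in the neighborhood, and the chain has cost less than $\gamma$.
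\end{proof}

We say that the observers \emph{cannot rule out independence} if $f^1_\theta\otimes f^2_\theta\in\mathcal M_\theta$ for both $\theta$. This holds if the observations are conditionally independent. It also holds, whatever the true dependence, if only the marginals have been learned.

\begin{corollary}\label{cor:ind}
(a) If $\mathcal M_\theta=\{f^1_\theta\otimes f^2_\theta\}$ for both $\theta$, then
\[
\Gamma_\theta=\max_{i\ne j}\min_q\max\Big\{\frac{D^i_\theta+\KL{q}{f^j_{1-\theta}}}{c_{1-\theta}},\frac{\KL{q}{f^j_\theta}}{c_\theta}\Big\},
\]
where $q$ ranges over the distributions on $S_j$.

(b) If the observers cannot rule out independence, then
\[
\max\{\Gamma_0,\Gamma_1\}=\max_{i,\theta}D^i_\theta/c_{1-\theta}.
\]
If in addition $c_0=c_1=1$ and $D^i_0=D^i_1$ for each $i$, then $\Gamma_0=\Gamma_1=\max_iD^i_0$.
\end{corollary}
\begin{proof}
In (a), $c_\theta W_\theta(p,q)=\KL{p}{f^1_\theta}+\KL{q}{f^2_\theta}$. So the two bounds of Lemma \ref{lem:sandwich} coincide and give the formula.

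In (b), take $q=f^2_{1-\theta}$ and product distributions for $Q$ and $G$. This gives $\overline\Gamma^1_\theta\le\max\{D^1_\theta/c_{1-\theta},\,D^2_{1-\theta}/c_\theta\}$, and similarly for $\overline\Gamma^2_\theta$. Combine these bounds with \eqref{eq:single}.
\end{proof}

In particular, two conditionally independent observers with the same symmetric experiment and equal error levels need asymptotically as many periods as one of them alone. This is twice the number needed by the centralized test.

\subsection{Algorithm-B: Optimality of the Race}
Under the conditions below, the conclusion of Corollary \ref{cor:ind}(b) holds far more precisely than to first order. We use the following consequence of the tilting argument of Shannon, Gallager and Berlekamp \cite{SGB}, which is proved in the Appendix.

\begin{lemma}\label{lem:sgb}
Let $g_0\ne g_1$ be strictly positive distributions on a finite set $S$, with $\KL{g_0}{g_1}$ and $\KL{g_1}{g_0}$ at most $D_*$. There are $c,C>0$ with the following property. For $n\ge1$ and $A\subseteq S^n$, put $u=-\log g_0^n(A^c)$ and $x=-\log g_1^n(A)$. If $\min(u,x)>\log4$, then
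\[
u+x\le nD_*-c\sqrt{n\min(u,x)}+C\sqrt n .
\]
\end{lemma}

\begin{theorem}\label{thm:race}
Suppose that $c_0=c_1=1$, that both observers are informative, and that they cannot rule out independence. Let $D_*$ be the largest of the four numbers $D^i_j$, and let $\theta$ satisfy $\max_iD^i_\theta=D_*$. Then Algorithm-B is $h$-admissible, and its expected sample size under $H=\theta$ is at most $T_\theta(h)+O(\log h)$.
\end{theorem}
\begin{proof}
Let $\Lambda^i_n$ be Observer $i$'s log-likelihood ratio in favor of $\theta$ after $n$ samples. Let $\rho(x)$ be the first $n$ with $\max_i\Lambda^i_n\ge x$. Both walks have bounded increments and positive drift under $\mathbb P_\theta$. Wald's identity, applied to the walk that reaches $x$ first, gives
\begin{equation}\label{eq:lip}
\mathbb E_\theta\rho(x+w)\le\mathbb E_\theta\rho(x)+O(w+1),\qquad x,w\ge0.
\end{equation}

\emph{Algorithm-B.} An observer leaves the script at most one period after its SPRT ends. The test stops at most one period after the first departure. Its decision is the result of one of the two SPRTs, each of which errs with probability at most $e^{-h}/2$. So it is $h$-admissible, and $\tau\le\rho(h+\log2)+2$. By \eqref{eq:lip}, $\mathbb E_\theta\tau\le\mathbb E_\theta\rho(h)+O(1)$.

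\emph{Lower bound.} Put $N=\lceil h/D_*+C_1\sqrt{h\log h}\rceil$. By Hoeffding's inequality for the walk with drift $D_*$, we can fix $C_1$ so that $\mathbb E_\theta(\rho(h)-N)^+\le1$ for large $h$.

Put $h'=h-2\log h$ and $w=C_2\log h$. By Lemma \ref{lem:sgb} with $n=N$, we can fix $C_2$ so that for large $h$, for each observer and each set of its sequences of length $N$,
\begin{equation}\label{eq:corner}
\min(u,x)<w\quad\text{or}\quad u+x<h'-w .
\end{equation}

Take an $h$-admissible test. Outside a set of seeds of probability at most $2h^{-2}$, its conditional error probabilities under the two product distributions are at most $e^{-h'}$. Fix such a seed and a valid pair $(A,B)$ with horizon $N$. Let $(u_1,x_1)$ and $(u_2,x_2)$ be the exponents of $A$ and $B$, as in Lemma \ref{lem:sgb}. Then
\[
x_1+x_2\ge h',\qquad u_1+u_2\ge h'.
\]
The second alternative of \eqref{eq:corner} cannot hold for both observers. So for some $i$, with $i'$ the other observer, $u_i<w$ or $x_i<w$.

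If $u_i<w$, then $u_{i'}>h'-w>w$. Now \eqref{eq:corner} forces $x_{i'}<w$, and hence $x_i>h'-w$. If $x_i<w$, the same reasoning gives $x_{i'}>h'-w$ and $u_i>h'-w$. In every case either $x_1,u_2>h'-w$ or $u_1,x_2>h'-w$. This is \eqref{eq:alt}, where $\mathcal S^i_j$ is the family of sets of $\mathbb P_{1-j}$-probability at most $e^{-(h'-w)}$.

Let $(\nu_i,e_i)$ be given by Lemma \ref{lem:script}, and put $h''=h'-w-2\log h$. Then $\mathbb P_\theta(\nu_i\le N,e_i\ne\theta)\le e^{-(h'-w)}$. A change of measure at time $\nu_i$ gives
\begin{multline*}
\mathbb P_\theta(\nu_i\le N,\ e_i=\theta,\ \Lambda^i_{\nu_i}<h'')\\
\le e^{h''}\,\mathbb P_{1-\theta}(\nu_i\le N,\ e_i=\theta)\le h^{-2}.
\end{multline*}
Therefore $\tau\ge\min\{\rho(h''),N\}$ outside an event of $\mathbb P_\theta$-probability $O(h^{-2})$, the excluded seeds included. It follows that $\mathbb E_\theta\tau\ge\mathbb E_\theta\rho(h'')-O(1)$. By \eqref{eq:lip},
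\[
T_\theta(h)\ge\mathbb E_\theta\rho(h)-O(\log h).\qedhere
\]
\end{proof}

\begin{remark}
Suppose the observers are conditionally independent and have the same marginals. Let $v$ be the variance of $\Lambda^1_1$ under $\mathbb P_\theta$, with $\theta$ as in the theorem. The central limit theorem for first passage times, with convergence of moments \cite{Gut}, then gives
\[
T_\theta(h)=\frac h{D_*}-\sqrt{\frac{vh}{\pi D_*^3}}+o(\sqrt h).
\]
To this order, the whole benefit of the second observer is the chance that it finishes first.
\end{remark}

\section{Examples}
Throughout this section $c_0=c_1=1$.

\subsection{The First Example of Raghavan and Baras}
In Table 1 of \cite{RB} the observations are conditionally independent. In bits, $D^1_0\approx0.213$, $D^1_1\approx0.240$, $D^2_0\approx0.492$ and $D^2_1\approx0.559$, while $\KL{f_1}{f_0}\approx0.799$. By Corollary \ref{cor:ind}(b) and \eqref{eq:single}, $\Gamma_1=D^2_1$. Under $H=1$, the best consensus test needs asymptotically about $1.43$ times as many samples as the centralized SPRT, and the same number as Observer 2 alone.

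\subsection{When the Learning Phase Matters}
Let $Y=H\oplus E_1$ and $Z=H\oplus E_2$, where the binary errors $(E_1,E_2)$ are independent of $H$. Each error has probability $\epsilon\in(0,\frac12)$, and both occur with probability $\xi\in(0,\epsilon)$. All four local divergences equal $D_*=(1-2\epsilon)\log\frac{1-\epsilon}\epsilon$. If only the marginals are known, then $\Gamma_0=\Gamma_1=D_*$ by Corollary \ref{cor:ind}(b). We show that knowing the joint distribution improves the rate exactly when the errors are negatively correlated.

Let $\mathcal M_\theta=\{f_\theta\}$. By symmetry it suffices to consider $\theta=0$ and $i=1$ in Lemma \ref{lem:sandwich}. Put $r=(\epsilon-\xi)/(\epsilon(1-\epsilon))$, so that $r\le1$ if and only if $\xi\ge\epsilon^2$. Let $Q(y,z)=f^1_0(y)f_1(z|y)$. Its second marginal $q^*$ has $q^*(1)=\epsilon+r(1-2\epsilon)$. By the chain rule, $W_1(f^1_0,q)\ge D_*$, with equality only at $q=q^*$.

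If $r\le1$, write $\mathrm{kl}$ for the binary divergence. By its convexity,
\begin{multline*}
W_0(f_0^1,q^*)\le\KL{Q}{f_0}=(1-\epsilon)\,\mathrm{kl}(r(1-\epsilon)\|r\epsilon)\\
+\epsilon\,\mathrm{kl}(r\epsilon\|r(1-\epsilon))\le rD_* .
\end{multline*}
So $\overline\Gamma^1_0=D_*$ and $\Gamma_0=D_*$.

If $r>1$, then $q^*(1)>1-\epsilon$, so $\KL{q^*}{f_0^2}>D_*$. By continuity and compactness, $\Gamma_0\ge\underline\Gamma^1_0>D_*$.

\subsection{Chains of Unbounded Length Are Needed}
Take $\xi=\epsilon^2$ above, with known distributions. In a $0$-chain of cost at most $D_*$, the first step forces $q_0=f^2_1$, the next forces $p_1=f^1_0$, and so on. The chain never reaches $f^2_0$. For each fixed $m$ the least cost is attained, so it exceeds $D_*=\Gamma_0$. The infimum defining $\Gamma_\theta$ therefore cannot be restricted to any fixed length.

\section{Conclusion and Future Work}
We found the optimal first order sample size of two observers who stop at their first agreement, for finite alphabets, strictly positive distributions, and convex uncertainty about the couplings. Extra rounds of announcements do not improve it. Exchange in the learning phase can improve it, but Wald's rate remains out of reach unless one observer is redundant. With a few rounds per period, one confirming round removes the loss (Remark \ref{rem:twice}).

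Our results concern the best rules within the architecture of \cite{RB}. They do not give the fixed-sample error exponents of the particular threshold rules in Algorithm-3 and Algorithm-4 of that paper. Two further questions remain: the optimal rate when the joint distributions have zeros, and the second order term outside the range of Theorem \ref{thm:race}.

\begin{thebibliography}{99}
\bibitem{RB} A. Raghavan and J. S. Baras, ``Cooperative hypothesis testing by two observers with asymmetric information,'' arXiv:2003.11612.
\bibitem{TS} R. R. Tenney and N. R. Sandell, ``Detection with distributed sensors,'' \emph{IEEE Trans. Aerosp. Electron. Syst.}, vol. 17, 1981.
\bibitem{Tsi} J. N. Tsitsiklis, ``Decentralized detection,'' in \emph{Advances in Statistical Signal Processing}, vol. 2, 1993.
\bibitem{TH} D. Teneketzis and Y.-C. Ho, ``The decentralized Wald problem,'' \emph{Inform. and Comput.}, vol. 73, 1987.
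\bibitem{NT} A. Nayyar and D. Teneketzis, ``Decentralized detection with signaling,'' arXiv:1005.3062.
\bibitem{RNJ} A. Raghavan, M. U. B. Niazi, and K. H. Johansson, ``Sequential binary hypothesis testing with competing agents under information asymmetry,'' arXiv:2504.02743.
\bibitem{Mei} Y. Mei, ``Asymptotic optimality theory for decentralized sequential hypothesis testing in sensor networks,'' \emph{IEEE Trans. Inf. Theory}, vol. 54, 2008.
\bibitem{FM} G. Fellouris and G. V. Moustakides, ``Decentralized sequential hypothesis testing using asynchronous communication,'' \emph{IEEE Trans. Inf. Theory}, vol. 57, 2011.
\bibitem{WW} A. Wald and J. Wolfowitz, ``Optimum character of the sequential probability ratio test,'' \emph{Ann. Math. Statist.}, vol. 19, 1948.
\bibitem{Han} T. S. Han, ``Hypothesis testing with multiterminal data compression,'' \emph{IEEE Trans. Inf. Theory}, vol. 33, 1987.
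\bibitem{HK} T. S. Han and K. Kobayashi, ``Exponential-type error probabilities for multiterminal hypothesis testing,'' \emph{IEEE Trans. Inf. Theory}, vol. 35, 1989.
\bibitem{SP} H. M. H. Shalaby and A. Papamarcou, ``Multiterminal detection with zero-rate data compression,'' \emph{IEEE Trans. Inf. Theory}, vol. 38, 1992.
\bibitem{ST} S. Salehkalaibar and V. Y. F. Tan, ``Distributed sequential hypothesis testing with zero-rate compression,'' arXiv:2109.08614.
\bibitem{MT} E. Mossel and O. Tamuz, ``Making consensus tractable,'' arXiv:1007.0959.
\bibitem{HMST} M. Harel, E. Mossel, P. Strack, and O. Tamuz, ``Rational groupthink,'' \emph{Quart. J. Econ.}, vol. 136, 2021.
\bibitem{Bra} F. Brandl, ``The social learning barrier,'' arXiv:2504.12136.
\bibitem{MOS} E. Mossel, K. Oleszkiewicz, and A. Sen, ``On reverse hypercontractivity,'' \emph{Geom. Funct. Anal.}, vol. 23, 2013.
\bibitem{Mar} K. Marton, ``A simple proof of the blowing-up lemma,'' \emph{IEEE Trans. Inf. Theory}, vol. 32, 1986.
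\bibitem{CT} T. M. Cover and J. A. Thomas, \emph{Elements of Information Theory}, 2nd ed. Wiley, 2006.
\bibitem{SGB} C. E. Shannon, R. G. Gallager, and E. R. Berlekamp, ``Lower bounds to error probability for coding on discrete memoryless channels. I,'' \emph{Inform. and Control}, vol. 10, 1967.
\bibitem{Gut} A. Gut, \emph{Stopped Random Walks}, 2nd ed. Springer, 2009.
\end{thebibliography}

\section{Appendix}
\subsection{Proof of Lemma \ref{lem:rect}}
We first find $C$ such that every pair $(p',q')$ has a coupling $Q'$ with
\begin{equation}\label{eq:one}
\KL{Q'}{G}\le\KL QG+\epsilon+C\big[\KL{p'}p+\KL{q'}q\big].
\end{equation}
Put $\Delta=\|p'-p\|_1+\|q'-q\|_1$ and $G_{\min}=\min_{y,z}G(y,z)$. By Pinsker's inequality, the bracket in \eqref{eq:one} is at least $\Delta^2/4$.

Draw a pair from $Q$ and change its coordinates by maximal couplings of $p$ with $p'$ and of $q$ with $q'$. This gives $Q'\in\Pi(p',q')$ with $\|Q'-Q\|_1\le\Delta$. Since $\KL{\cdot}{G}$ is continuous, \eqref{eq:one} holds for $\Delta$ below some $\Delta_0>0$. For $\Delta\ge\Delta_0$ it holds with a large enough $C$, because every $Q'$ has $\KL{Q'}G\le\log(1/G_{\min})$.

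If $Q=G$, then for $\Delta<G_{\min}$ we use instead
\[
Q'=G+(p'-p)\otimes q+p\otimes(q'-q).
\]
This is a coupling of $p'$ and $q'$. Bounding the divergence by the $\chi^2$ distance gives $\KL{Q'}G\le\Delta^2/G_{\min}$. So \eqref{eq:one} holds with $\epsilon=0$.

Now assume $p^n(A)q^n(B)>0$, and let $\mu=p^n(\cdot|A)$ and $\mu'=q^n(\cdot|B)$. Generate $(Y_k,Z_k)$ for $k=1,\dots,n$ successively, using the coupling \eqref{eq:one} of $\mu(\cdot|Y_1,\dots,Y_{k-1})$ and $\mu'(\cdot|Z_1,\dots,Z_{k-1})$. The resulting law $\Xi$ has marginals $\mu$ and $\mu'$, so $\Xi(A\times B)=1$. By data processing and the chain rule,
\begin{align*}
-\log G^n(A\times B)&\le\KL{\Xi}{G^n}\\
&\le n(\KL QG+\epsilon)\\
&\quad+C\big[\KL{\mu}{p^n}+\KL{\mu'}{q^n}\big].
\end{align*}
The last bracket equals $-\log(p^n(A)q^n(B))$. \qed

\subsection{Proof of Lemma \ref{lem:sgb}}
For $s\in[0,1]$, let $\lambda(s)=\log\sum g_0^{1-s}g_1^s$ and $g_s=g_0^{1-s}g_1^se^{-\lambda(s)}$. There are constants with $0<\kappa\le\lambda''\le K$ on $[0,1]$. Put
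\begin{align*}
I_0(s)&=\KL{g_s}{g_0}=\int_0^st\,\lambda''(t)\,dt,\\
I_1(s)&=\KL{g_s}{g_1}=\int_s^1(1-t)\,\lambda''(t)\,dt .
\end{align*}
We have $I_1(0),I_0(1)\le D_*$ and $(I_0+I_1)'=(2s-1)\lambda''$. Integrating from the nearer endpoint gives
\begin{equation}\label{eq:sum}
I_0(s)+I_1(s)\le D_*-\kappa s(1-s).
\end{equation}

Under $g_s^n$, the variable $\log(g_1^n/g_0^n)$ is within $2\sqrt{nK}$ of its mean with probability at least $3/4$, by Chebyshev's inequality. This event meets $A^c$ or $A$ in a set of $g_s^n$-probability at least $1/4$. Changing measure on that set shows that, for each $s$, at least one of the following holds:
\begin{align}
u&\le nI_0(s)+2s\sqrt{nK}+\log4,\label{eq:u}\\
x&\le nI_1(s)+2(1-s)\sqrt{nK}+\log4.\label{eq:x}
\end{align}
Each inequality holds on a closed subset of $[0,1]$. Since $u,x>\log4$, \eqref{eq:u} fails at $s=0$ and \eqref{eq:x} fails at $s=1$. So both subsets are nonempty, and by connectedness some $s$ satisfies both inequalities.

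For this $s$, the bounds $I_0(s)\le Ks^2/2$ and $I_1(s)\le K(1-s)^2/2$ give $u\le(s\sqrt{nK}+2)^2$ and $x\le((1-s)\sqrt{nK}+2)^2$. Hence
\[
s(1-s)\ge\tfrac12\min(s,1-s)\ge\frac{\sqrt{\min(u,x)}-2}{2\sqrt{nK}} .
\]
Adding \eqref{eq:u} and \eqref{eq:x} and using \eqref{eq:sum} proves the lemma, with $c=\kappa/(2\sqrt K)$ and $C=\kappa/\sqrt K+2\sqrt K+\log16$. \qed

\end{document}
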